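# A short proof of the $L_p$ rate for the nonparametric bootstrap in the current status model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groeneboom and Hendrickx showed that the maximum likelihood estimator (MLE) in the current status model keeps its $L_p$ rate $n^{-1/3}$ under the nonparametric bootstrap. We derive this from one application of Doob's inequality, under weaker conditions and with explicit constants for every sample size. We also show that a companion bound in their paper, involving a supremum over time, is false as stated: it misses a factor of exact order $(\log n)^{1/3}$. The validity of the bootstrap for the smoothed MLE is not affected.

## 1. Introduction

Current status data record, for each subject, an inspection time $T$ and whether an event time $X$ has passed by then. The MLE of the distribution function $F_0$ of $X$ converges at rate $n^{-1/3}$ and has a non-normal limit ([11]). Efron's bootstrap ([8]) does not reproduce limits of this type ([1], [13], [15]). Groeneboom and Hendrickx [9] showed that the bootstrap MLE nevertheless stays within $O_p(n^{-1/3})$ of $F_0$ in $L_p$, and used this to justify the bootstrap for smooth functionals.

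Their proof, the only one of this result that we know, goes through the inverse of the MLE, as do the proofs for the original sample in [10, Section 11.2] and, for related models, in [5]. Sampling noise and resampling noise are treated separately, using entropy bounds for Vapnik–Chervonenkis classes, an Orlicz norm inequality for empirical processes, and a summation over shells of width $n^{-1/3}$.

Our proof needs none of these tools. We average over the data and the bootstrap weights together, and compare each indicator $1_{\{X_i\le T_i\}}$ with $1_{\{X_i\le s\}}$ for one fixed time $s$. The weighted summands then become exchangeable. Their running means form a reverse martingale, even though the weights are dependent. Doob's inequality reduces the problem to the generating function of the multinomial distribution.

Several ingredients are known. Chatterjee, Guntuboyina and Sen [3] bound the risk of isotonic regression by applying Doob's inequality to running means of i.i.d. errors; see also Zhang [19]. Theirs is the closest earlier argument. Isotonic regression with exchangeable errors is studied in [17], and the passage from joint to conditional bootstrap statements is standard ([4]). What we add is the comparison that makes these ideas apply to the bootstrap MLE and yields an exponential bound.

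Section 2 recalls the model and the properties of the MLE that we use. Section 3 contains the results, and Section 4 applies them to the smoothed MLE. Some remarks follow in Section 5, and the remaining proofs are in Section 6. The whole proof of the $L_p$ rate consists of inequality (2.1), Section 6.1, and the two-line proof of Theorem 3.1.

## 2. The current status model and the MLE

Let $X_1,\dots,X_n\sim F_0$ and $T_1,\dots,T_n\sim G$ be independent, with values in $[0,R]$ and densities $f_0$ and $g$. We observe $Z_i=(T_i,\Delta_i)$, where $\Delta_i=1_{\{X_i\le T_i\}}$. The $T_i$ are almost surely distinct, and $\mathbb G_n$ is their empirical distribution function. We write $\mathbf X$ and $\mathbf T$ for the two vectors, and use the following conditions.

**(A)** There is a constant $L$ such that $f_0\le Lg$ on $[0,R]$.

**(B)** Both $f_0$ and $g$ are bounded and bounded away from zero on $[0,R]$.

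The conditions of [9] imply (B), and (B) implies (A) with $L=\sup f_0/\inf g$. Under (B) we write $U=F_0^{-1}$.

Give observation $i$ a nonnegative integer weight $w_i$. Discard the observations of weight zero and order the others by time. The weighted MLE $F^w$ at the $k$th time is the left slope, at the $k$th point, of the greatest convex minorant of the diagram
$$
\Bigl(\sum_{j\le k}w_{(j)},\ \sum_{j\le k}w_{(j)}\Delta_{(j)}\Bigr),\qquad k=0,1,\dots
$$
We extend $F^w$ to a right-continuous step function that jumps only at these times and vanishes before the first. If all weights are zero, we put $F^w=0$. Unit weights give the ordinary MLE $F_n$.

We use the switch relation in the following form: for all $s$ and $a$,
$$
\sum_{i:\,T_i\le s,\ F^w(T_i)\ge a}w_i(\Delta_i-a)\ \ge\ 0\ \ge\sum_{i:\,T_i\ge s,\ F^w(T_i)<a}w_i(\Delta_i-a).\tag{2.1}
$$
To see this, take the vertex or endpoint of the minorant that separates the slopes $<a$ from the slopes $\ge a$. The line of slope $a$ through this point lies below the diagram, so the partial sums of $w_{(j)}(\Delta_{(j)}-a)$ are smallest there. Unless they are empty, the left sum in (2.1) is an increment starting at this minimum and the right sum is an increment ending at it.

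Sections 6.2 and 6.4 also use three standard facts ([14, Chapter 1]). The function $F^w$ is the nondecreasing weighted least squares fit to the responses $\Delta_i$. The weighted residuals of such a fit sum to zero on each of its level sets. Its fitted values are nondecreasing functions of each response.

## 3. Bootstrapping the MLE

Draw $n$ indices uniformly from $\{1,\dots,n\}$, with replacement and independently of $(\mathbf X,\mathbf T)$. Let $M_i$ count the draws equal to $i$. The bootstrap MLE is $\hat F_n=F^M$. The symbols $P$, $E$, $O_p$ and $o_p$ refer to the joint law of all variables, while $P_{M|Z}$ and $E_{M|Z}$ average over the weights only. Norms are taken with respect to Lebesgue measure on $[0,R]$, and $1\le p<\infty$.

The main result of [9] is
$$
E_{M|Z}\bigl\|n^{1/3}(\hat F_n-F_0)\bigr\|_p=O_p(1).\tag{3.1}
$$
It is accompanied there by the assertion
$$
\sup_{t\in[0,R]}E_{M|Z}\,n^{1/3}\bigl|\hat F_n(t)-F_0(t)\bigr|=O_p(1).\tag{3.2}
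$$
We prove (3.1), disprove (3.2), and give the correct replacements for (3.2). The upper bounds rest on the next lemma, which is proved in Section 6.1.

**Lemma 3.1.** *Assume (A). For all $n\ge1$, $t\in[0,R]$ and $x>0$, and for either sign,*
$$
P\bigl\{\pm n^{1/3}\bigl(\hat F_n(t)-F_0(t)\bigr)\ge x\bigr\}\le e^{-x^3/(72L)}.
$$
*The same bound holds for $F_n$.*

**Theorem 3.1.** *Assume (A), and put $C_p=2\,\Gamma(1+p/3)(72L)^{p/3}$. For all $n\ge1$ and $y>0$,*
$$
\sup_{t\in[0,R]}E\bigl|n^{1/3}\bigl(\hat F_n(t)-F_0(t)\bigr)\bigr|^p\le C_p,\tag{3.3}
$$
$$
P\bigl\{E_{M|Z}\|n^{1/3}(\hat F_n-F_0)\|_p>y\bigr\}\le RC_p\,y^{-p},\tag{3.4}
$$
$$
\sup_{t\in[0,R]}P\bigl\{E_{M|Z}\,n^{1/3}|\hat F_n(t)-F_0(t)|>y\bigr\}\le C_p\,y^{-p}.\tag{3.5}
$$
*In particular, (3.1) holds.*

*Proof.* By Lemma 3.1, the moment in (3.3) is at most $\int_0^\infty 2e^{-x^3/(72L)}px^{p-1}\,dx=C_p$. The inequalities of Markov and Jensen now give (3.5) and, with Fubini's theorem, (3.4). ∎

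The same proof gives (3.4) for any fixed finite measure on $[0,R]$, such as $dG$, with the factor $R$ replaced by the total mass.

For $p=2$, it is also stated in [9] that the probability in (3.4) tends to zero for some fixed $y$. This holds for every $p$, as we show in Section 6.2.

**Theorem 3.2.** *Assume (B). Then*
$$
E_{M|Z}\|n^{1/3}(\hat F_n-F_0)\|_p^p=E\|n^{1/3}(\hat F_n-F_0)\|_p^p+o_p(1).
$$
*Hence the probability in (3.4) tends to zero for every $y>(RC_p)^{1/p}$.*

Inequality (3.5) is (3.2) with the supremum outside the probability. Moving it inside costs a logarithmic factor. Put $\rho_n=(n^{-1}\log n)^{1/3}$.

**Theorem 3.3.** *Assume (B). There are constants $0<c_*<c^*$ such that, with probability tending to one,*
$$
c_*\rho_n\le\sup_{t\in[0,R]}E_{M|Z}|\hat F_n(t)-F_0(t)|\le E_{M|Z}\|\hat F_n-F_0\|_\infty\le c^*\rho_n .
$$
*Thus (3.2) fails for every pair $(F_0,G)$ satisfying the conditions of [9].*

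The proof is in Section 6.3. A logarithmic factor for the supremum norm is anticipated in [9, Section 5], and $\rho_n$ is known to be the exact uniform rate for Grenander-type estimators in the original sample ([6]). The lower bound shows that averaging over the weights does not remove this factor.

**Remark 3.1.** Lemma 3.1 also controls the inverse process. Assume (B), let $0<a<1$, and put $\hat U_n(a)=\inf\{t\in[0,R]:\hat F_n(t)\ge a\}$, with $\inf\emptyset=R$. Let $b=\inf f_0$. If $\hat U_n(a)<U(a)-y$, then $\hat F_n-F_0\ge by$ at $U(a)-y$. If $\hat U_n(a)>U(a)+y$, then $\hat F_n-F_0\le-by$ at $U(a)+y$. With $\kappa=b^3/(144L)$, this gives
$$
P\{n^{1/3}|\hat U_n(a)-U(a)|>x\}\le2e^{-2\kappa x^3}.
$$
So $\Lambda_n(a)=E_{M|Z}\exp\{\kappa n|\hat U_n(a)-U(a)|^3\}$ has mean at most $3$, and
$$
P_{M|Z}\{n^{1/3}|\hat U_n(a)-U(a)|\ge x\}\le\Lambda_n(a)\,e^{-\kappa x^3}\qquad\text{for all }x>0.\tag{3.6}
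$$
Lemma 3.1 of [9] bounds the left side by $K_1e^{-K_2x^{3/2}}$, with probability tending to one, for $x\in[0,R]$. On that range it suffices to take $K_1=e^{K_2R^{3/2}}$. On the range $x>0$, which is needed for moments, the random factor in (3.6) cannot be replaced by a constant. We show this at the end of Section 6.3.

## 4. Application to the smoothed MLE

Let $K$ be a continuously differentiable probability density with compact support, and let $\mathbb K(u)=\int_{-\infty}^uK(v)\,dv$. For a bandwidth $h\sim cn^{-1/5}$, the smoothed MLE and its bootstrap version are
$$
\tilde F_{nh}(t)=\int\mathbb K\Bigl(\frac{t-u}h\Bigr)dF_n(u),\qquad
\tilde F^*_{nh}(t)=\int\mathbb K\Bigl(\frac{t-u}h\Bigr)d\hat F_n(u).
$$
The treatment of $\tilde F^*_{nh}$ in [9] invokes a uniform bound of the type (3.2). In Section 6.4 we therefore reprove the expansion given there. Let $\mathbb P_n$ and $\hat{\mathbb P}_n$ be the empirical measures of the sample and of the bootstrap sample, and put
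$$
\psi(u)=\frac{K((t-u)/h)}{h\,g(u)},\qquad \chi(u,\delta)=\psi(u)\{\delta-F_0(u)\}.
$$

**Lemma 4.1.** *Assume (B), let $g$ have a bounded derivative, and fix $t\in(0,R)$. Then*
$$
\tilde F^*_{nh}(t)=\int\mathbb K\Bigl(\frac{t-u}h\Bigr)dF_0(u)+\int\chi\,d\hat{\mathbb P}_n+o_p(n^{-2/5}).
$$
*The same holds for $\tilde F_{nh}(t)$, with $\mathbb P_n$ in place of $\hat{\mathbb P}_n$.*

Subtracting the two expansions gives
$$
n^{2/5}\{\tilde F^*_{nh}(t)-\tilde F_{nh}(t)\}=n^{2/5}\int\chi\,d(\hat{\mathbb P}_n-\mathbb P_n)+o_p(1).
$$
By Markov's inequality, the remainder is also negligible given the data, in probability. Given the data, the main term is a sum of $n$ centered i.i.d. variables that are uniformly $O(n^{-2/5})$. Its conditional variance satisfies
$$
n^{-1/5}\Bigl\{\int\chi^2d\mathbb P_n-\Bigl(\int\chi\,d\mathbb P_n\Bigr)^2\Bigr\}\ \xrightarrow{\,p\,}\ \sigma^2(t)=\frac{F_0(t)\{1-F_0(t)\}}{c\,g(t)}\int K(u)^2\,du .
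$$
Indeed, $n^{-1/5}\int\chi^2d\mathbb P_n$ has mean tending to $\sigma^2(t)$ and variance $O(n^{-4/5})$, while $E(\int\chi\,d\mathbb P_n)^2=O(n^{-4/5})$. Lindeberg's theorem now recovers the conclusion of [9]: given the data, in probability,
$$
n^{2/5}\{\tilde F^*_{nh}(t)-\tilde F_{nh}(t)\}\xrightarrow{\ \mathcal D\ }N(0,\sigma^2(t)).
$$

## 5. Discussion

The $L_p$ rate requires neither continuity of the densities nor a lower bound on $f_0$. The endpoints of $[0,R]$ need no separate argument.

Besides their independence of the data, the proof of Lemma 3.1 uses two properties of the weights. They are exchangeable, and $E\exp(\sum\theta_iM_i)\le\exp\sum(\theta_i+\theta_i^2)$ whenever all $|\theta_i|\le1$. Theorem 3.1 therefore also holds for independent Poisson weights with mean one.

Theorem 3.3 gives the order of the uniform error but no limit law, which confidence bands would require. We have not considered the extension to current status regression that is outlined in [9].

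## 6. Appendix

### 6.1. Proof of Lemma 3.1

We recall a classical fact. Let $Y_1,\dots,Y_N$ be bounded and exchangeable, with partial sums $S_k$. By symmetry, $S_k/k=E(Y_1\mid S_k,Y_{k+1},\dots,Y_N)$, so $S_N/N,\dots,S_1/1$ is a martingale in this order. For convex $\varphi\ge0$ and $1\le m\le N$, Doob's inequality gives
$$
P\Bigl\{\max_{m\le k\le N}\varphi(S_k/k)\ge1\Bigr\}\le E\varphi(S_m/m).\tag{6.1}
$$

*Proof of Lemma 3.1.* Put $2\varepsilon=xn^{-1/3}$. Since the claimed bound is continuous in $x$, it suffices to show that
$$
P\{\pm(\hat F_n(t)-F_0(t))>2\varepsilon\}\le e^{-n\varepsilon^3/(9L)}.
$$

For the upper tail, let $a=F_0(t)+2\varepsilon$. We may assume $a<1$. Choose $s>t$ with $F_0(s)=F_0(t)+\varepsilon$, and define
$$
\xi_i=1_{\{X_i\le s\}}-a .
$$
The $\xi_i$ are i.i.d., independent of $(\mathbf T,M)$, and satisfy $|\xi_i|\le1$ and $E\xi_i=-\varepsilon$. Moreover, $\Delta_i-a\le\xi_i$ whenever $T_i\le s$.

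Condition on $\mathbf T$ and renumber the observations so that the times $T_i\le s$ come first, in decreasing order. This does not change the law of $(\mathbf X,M)$, and the products $M_i\xi_i$ are exchangeable. Let $S_k=\sum_{i\le k}M_i\xi_i$, and let $m$ be the number of $T_i$ in $(t,s]$.

If $\hat F_n(t)>a$, the left sum in (2.1) runs over $\{1,\dots,k\}$ for some $k\ge m$, and so $S_k\ge0$. Taking $\varphi(y)=e^{\lambda my}$ in (6.1), with $\lambda=\varepsilon/4$, we get
$$
P\{\hat F_n(t)>a\mid\mathbf T\}\le E(e^{\lambda S_m}\mid\mathbf T),\tag{6.2}
$$
which is trivially true for $m=0$ as well.

The multinomial generating function and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
$$
E(e^{\lambda S_m}\mid\mathbf X,\mathbf T)=\Bigl\{1+\frac1n\sum_{i\le m}(e^{\lambda\xi_i}-1)\Bigr\}^n\le\exp\sum_{i\le m}(\lambda\xi_i+\lambda^2).\tag{6.3}
$$
The same inequality gives $Ee^{\lambda\xi_i}\le e^{-\lambda\varepsilon+\lambda^2}$. So the right side of (6.2) is at most $e^{m(2\lambda^2-\lambda\varepsilon)}=e^{-m\varepsilon^2/8}$.

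Finally, $m$ is binomial with parameters $n$ and $q=G(s)-G(t)\ge\varepsilon/L$. Since $1-e^{-\varepsilon^2/8}\ge\varepsilon^2/9$ for $\varepsilon\le1$,
$$
P\{\hat F_n(t)>a\}\le\bigl\{1-q(1-e^{-\varepsilon^2/8})\bigr\}^n\le e^{-n\varepsilon^3/(9L)}.
$$

For the lower tail, let $a=F_0(t)-2\varepsilon$, which we may assume positive. Choose $s<t$ with $F_0(s)=F_0(t)-\varepsilon$, and put $\xi_i=a-1_{\{X_i\le s\}}$. Again $E\xi_i=-\varepsilon$, and now $a-\Delta_i\le\xi_i$ whenever $T_i\ge s$. List the times $T_i\ge s$ first, in increasing order, and let $m$ count those in $[s,t)$. If $\hat F_n(t)<a$, the right inequality in (2.1) gives $S_k\ge0$ for some $k\ge m$. The rest of the argument is unchanged.

For unit weights the upper bound in (6.3) is immediate, so the proof also covers $F_n$. ∎

### 6.2. Proof of Theorem 3.2

We use the Efron–Stein inequality in the following form ([2, Theorem 3.1]). If $Y$ is a bounded function of finitely many independent variables, and $Y_j$ is any bounded function of all of them except the $j$th, then $\operatorname{Var}Y\le\sum_jE(Y-Y_j)^2$.

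Let $D$ be the largest length of the intervals into which the resampled times divide $[0,R]$. If $r$ copies of $Z_i$ are removed from the bootstrap sample, the new MLE $F'$ satisfies
$$
\|\hat F_n-F'\|_1\le rD.\tag{6.4}
$$
This is a version of the known contraction property of isotonic regression (see [18]). To prove it, put the $r$ copies back with response $F'(T_i)$. Their residuals are zero, so $F'$ remains the least squares fit. This sample differs from the bootstrap sample only in the mean response at $T_i$. Hence $\hat F_n-F'$ has constant sign on the resampled times. Since residuals sum to zero,
$$
\sum_jM_j|\hat F_n(T_j)-F'(T_j)|=r|\Delta_i-F'(T_i)|\le r.
$$
Both functions vanish before the first resampled time and jump only at resampled times, so (6.4) follows.

Now let
$$
Y=\int_0^R\bigl(\min\{n^{1/3}|\hat F_n(t)-F_0(t)|,\ \log n\}\bigr)^p\,dt .
$$
By (3.3), the nonnegative difference $\|n^{1/3}(\hat F_n-F_0)\|_p^p-Y$ has mean at most $RC_{p+1}/\log n$. Since $\operatorname{Var}(E_{M|Z}Y)\le\operatorname{Var}Y$, it suffices to show that $\operatorname{Var}Y\to0$.

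The variable $Y$ is a function of $2n$ independent variables, namely the $Z_i$ and the $n$ drawn indices. We remove its dependence on $Z_i$ by deleting all $M_i$ copies of $Z_i$, and its dependence on a drawn index by deleting that draw. By (6.4),
$$
\operatorname{Var}Y\le p^2(\log n)^{2p-2}\,n^{2/3}\,E\Bigl[D^2\Bigl(\sum_iM_i^2+n\Bigr)\Bigr].\tag{6.5}
$$

Divide $[0,R]$ into $k=\lceil n^{9/10}\rceil$ equal cells. A cell of $G$-measure $q\ge R\inf g/k$ contains a binomial$(n,q)$ number $m$ of the $T_i$. It contains no resampled time with probability $E(1-m/n)^n\le Ee^{-m}\le e^{-nq/2}$. Thus $P\{D>2R/k\}$ tends to zero faster than any power of $n$.

Since $D\le R$, $\sum M_i^2\le n^2$ and $E\sum M_i^2\le2n$, the expectation in (6.5) is $O(n^{-4/5})$. Hence $\operatorname{Var}Y\to0$. The last assertion of the theorem follows from (3.3) and Jensen's inequality. ∎

### 6.3. Proof of Theorem 3.3

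*Upper bound.* By monotonicity, $\|\hat F_n-F_0\|_\infty$ exceeds the largest absolute error at the points $U(j/n)$, $0\le j\le n$, by at most $1/n$. Lemma 3.1 with $x^3=144L\log n$ therefore gives
$$
P\bigl\{\|\hat F_n-F_0\|_\infty>(144L)^{1/3}\rho_n+1/n\bigr\}\le 4/n.\tag{6.6}
$$
The conditional probability of this event is then $O_p(1/n)$. As the error is at most one, $E_{M|Z}\|\hat F_n-F_0\|_\infty\le(144L)^{1/3}\rho_n+O_p(1/n)$.

*Lower bound.* We show that some short window contains unusually many early event times, and that such a window forces a large error in most bootstrap samples. We use Slud's inequality [16]: if $B$ is binomial$(N,q)$ with $0<q\le1/4$, and $k$ is an integer with $Nq\le k\le N$, then
$$
P\{B\ge k\}\ge1-\Phi\bigl((k-Nq)/\sqrt{Nq(1-q)}\bigr),
$$
where $\Phi$ is the standard normal distribution function.

Let $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge n^{-1/3}$, and let $n$ be large. For $q\in[1/8,1/4]$, put $t_j=U(q+j\varepsilon)$ and consider the window $[t_0,t_3]$. Let $N$ and $m$ count the $T_i$ in $[t_0,t_3]$ and in $[t_0,t_1]$, respectively.

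We condition on $\mathbf T$ and assume $\|\mathbb G_n-G\|_\infty\le n^{-2/5}$, which holds with probability tending to one. Then, for all such $q$,
$$
c_1n\varepsilon\le m\le N\le c_2n\varepsilon.
$$
Here and below, the constants $c_j>0$ depend only on the bounds in (B).

Let $B$ count the observations with $T_i$ in the window and $X_i\le t_0$. Then $B$ is binomial$(N,q)$. Call the window *high* if $B\ge N(q+3\varepsilon)$. For $k=\lceil N(q+3\varepsilon)\rceil$ we have $k-Nq\le4N\varepsilon$, so Slud's inequality gives
$$
P\{\text{the window is high}\mid\mathbf T\}\ge1-\Phi\bigl(c_3\sqrt{n\varepsilon^3}\bigr).\tag{6.7}
$$

Put $a=q+2\varepsilon$ and
$$
A=\{\hat F_n(t_1)\ge a\}\cup\{\hat F_n(t_3)<a\}.
$$
On $A$, the absolute error is at least $\varepsilon$ at $t_1$ or at $t_3$. Number the observations in the window $1,\dots,N$ by increasing time, and let $\xi_i=1_{\{X_i\le t_0\}}-a\le\Delta_i-a$ and $S_k=\sum_{i\le k}M_i\xi_i$. If $A$ fails, the right inequality in (2.1) with $s=t_0$ gives $S_k\le0$ for some $k$ with $m\le k\le N$.

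Let $\mathcal H$ be generated by $\mathbf T$, $B$ and the $X_i$ of the observations outside the window. Given $\mathcal H$, the variables $M_i\xi_i$, $i\le N$, are exchangeable with mean $\mu=B/N-a$. If the window is high, then $\mu\ge\varepsilon$. Also $\operatorname{Var}(S_m\mid\mathcal H)\le2m$: the multinomial variance given the $\xi_i$ is at most $\sum_{i\le m}\xi_i^2\le m$, and the hypergeometric variance of $\sum_{i\le m}\xi_i$ is at most $m/4$. Taking $\varphi(y)=(y-\mu)^2/\varepsilon^2$ in (6.1), we obtain
$$
P(A^c\mid\mathcal H)\le\frac2{m\varepsilon^2}\le\frac2{c_1n\varepsilon^3}\qquad\text{if the window is high.}\tag{6.8}
$$

Now take $\varepsilon=\gamma\rho_n$, where $\gamma>0$ and $c_3^2\gamma^3<1/2$. Let $q$ run through $1/8,\ 1/8+3\varepsilon,\dots$ within $[1/8,1/4]$. This gives at least $1/(24\varepsilon)$ windows with disjoint interiors. Given $\mathbf T$, they are high independently, each with probability at least $n^{-1/4}$ for large $n$, by (6.7). Since $n^{-1/4}/\varepsilon\to\infty$, some window is high with probability tending to one.

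Let $A^*$ be the event that a high window exists and that $A$ occurs for the first one. The event that a given window is the first high one belongs to the $\sigma$-field $\mathcal H$ of that window. Hence (6.8) and $n\varepsilon^3\to\infty$ give $P(A^*)\to1$.

The points $t_1$ and $t_3$ of the first high window depend only on $(\mathbf X,\mathbf T)$. Averaging over $M$ with $(\mathbf X,\mathbf T)$ fixed, we conclude that
$$
2\sup_{t}E_{M|Z}|\hat F_n(t)-F_0(t)|\ge\varepsilon\,P(A^*\mid\mathbf X,\mathbf T)=\gamma\rho_n\{1-o_p(1)\}.
$$
This proves the lower bound with $c_*=\gamma/3$. ∎

*The last assertion of Remark 3.1.* Fix $x>0$. Use a single window with $a=1/5$, $\varepsilon=zn^{-1/3}$ and $q=a-2\varepsilon$, where $z\ge\max(1,x\sup f_0)$ and $c_1z^3\ge8$. On $A$ we have $n^{1/3}|\hat U_n(a)-U(a)|\ge x$. By (6.7), the window is high with probability bounded away from zero. Given that it is high, (6.8) and Markov's inequality show that $P_{M|Z}(A)\ge1/2$ with probability at least $1/2$. So, for every $x>0$,
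$$
\liminf_{n\to\infty}P\Bigl\{P_{M|Z}\bigl\{n^{1/3}|\hat U_n(a)-U(a)|\ge x\bigr\}\ge\tfrac12\Bigr\}>0 .
$$
Thus no fixed nonrandom function of $x$ tending to zero can replace the right side of (3.6) with probability tending to one. ∎

### 6.4. Proof of Lemma 4.1

We bound the distance between the cumulative sum diagram and its minorant and then integrate by parts. Bounds of this type go back to Kiefer and Wolfowitz [12], and they are applied to smoothed estimators in [7].

Write $\eta=\hat F_n-F_0$, and let $\hat{\mathbb G}_n$ be the empirical distribution function of the resampled times. By (6.6), $\|\eta\|_\infty=O_p(\rho_n)$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the sample and to the resample, gives $\|\hat{\mathbb G}_n-G\|_\infty=O_p(n^{-1/2})$. For large $n$, the function $\psi$ is supported in a subinterval of $(0,R)$ of length $O(h)$, and $\|\psi\|_\infty+\|\psi'\|_1=O(1/h)$.

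By Fubini's theorem, the remainder in the lemma equals
$$
\int\psi\eta\,dG-\int\chi\,d\hat{\mathbb P}_n=\int\psi\eta\,d(G-\hat{\mathbb G}_n)+\int\psi\,dH,\tag{6.9}
$$
where $H(u)=n^{-1}\sum_{T_i\le u}M_i\{\hat F_n(T_i)-\Delta_i\}$.

Since $\hat F_n$ and $F_0$ are monotone, the total variation of $\psi\eta$ is $O(h^{-1}(h+\|\eta\|_\infty))=O_p(1)$. Integration by parts shows that the first term on the right of (6.9) is $O_p(n^{-1/2})$, and that the second is $O(\|H\|_\infty/h)$.

The residuals sum to zero on each level set of $\hat F_n$. So the sum defining $H(u)$ may be restricted to the interval $J_u=\{v\le u:\hat F_n(v)=\hat F_n(u)\}$. On $J_u$, the function $F_0$ varies by at most $2\|\eta\|_\infty$. Hence $n^{-1}\sum_{T_i\in J_u}M_i=O_p(\rho_n)$, uniformly in $u$.

Given $(\mathbf T,M)$, the $\Delta_i$ are independent with means $F_0(T_i)$. Apply Hoeffding's inequality to each of the at most $n^2$ sets of consecutive times. With probability at least $1-2n^{-2}$, every interval $J$ then satisfies
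$$
\Bigl|\sum_{T_i\in J}M_i\{\Delta_i-F_0(T_i)\}\Bigr|^2\le2\log n\sum_{T_i\in J}M_i^2 .
$$
Moreover, $\max_iM_i\le\log n$ with probability tending to one, because $P\{M_i\ge k\}\le1/k!$. Writing $\hat F_n(T_i)-\Delta_i=\eta(T_i)-\{\Delta_i-F_0(T_i)\}$, we get
$$
\|H\|_\infty=O_p\bigl(\rho_n^2+\sqrt{\rho_n/n}\,\log n\bigr)=O_p\bigl(n^{-2/3}(\log n)^{7/6}\bigr).
$$
So (6.9) is $O_p(n^{-7/15}(\log n)^{7/6})=o_p(n^{-2/5})$. The same argument with unit weights gives the expansion of $\tilde F_{nh}(t)$. ∎

## References

[1] Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* **73**, 1175–1204.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[3] Chatterjee, S., Guntuboyina, A. and Sen, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* **43**, 1774–1800.

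[4] Cheng, G. and Huang, J. Z. (2010). Bootstrap consistency for general semiparametric M-estimation. *Ann. Statist.* **38**, 2884–2915.

[5] Durot, C. (2007). On the $\mathbb L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35**, 1080–1104.

[6] Durot, C., Kulikov, V. N. and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40**, 1578–1608.

[7] Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Stat.* **8**, 2479–2513.

[8] Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7**, 1–26.

[9] Groeneboom, P. and Hendrickx, K. (2017). The nonparametric bootstrap for the current status model. *Electron. J. Stat.* **11**, 3446–3484. arXiv:1701.07359.

[10] Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints*. Cambridge University Press.

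[11] Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

[12] Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34**, 73–85.

[13] Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. *IMS Collections* **1**, 282–292.

[14] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

[15] Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* **38**, 1953–1977.

[16] Slud, E. V. (1977). Distribution inequalities for the binomial law. *Ann. Probab.* **5**, 404–412.

[17] Soloff, J. A., Guntuboyina, A. and Pitman, J. (2019). Distribution-free properties of isotonic regression. *Electron. J. Stat.* **13**, 3243–3253.

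[18] Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* **13**, 646–677.

[19] Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30**, 528–555.
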